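# A Necessary and Sufficient Condition for Consistency of the F-ratio Estimate of $\alpha(\mathbf R)$ under a Dirichlet Process Prior with Arbitrary Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes estimation of a distribution function under a Dirichlet process prior $D(\alpha)$ requires an estimate of $\alpha(\mathbf R)$. We determine exactly when the F-ratio estimate of Zehnwirth and Jung is consistent, for every nondegenerate base measure and every nonrandom sequence of sample sizes not all equal to one.

For bounded sizes of at least two, the condition is that the base measure be attracted to the normal law. For a nontrivial loss, this is then also equivalent to asymptotic optimality of the procedure. In general the tails and the sizes interact. If the tail is asymptotic to a multiple of $y^{-2}$, consistency holds exactly when the degrees of freedom are divided among the $n$ samples with entropy asymptotic to $\log n$. For regularly varying tails of index between 0 and 2 we obtain the asymptotic distribution of the estimate.

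## 1. Introduction

In the nonparametric empirical Bayes problem, unobserved probability measures $P_1,P_2,\dots$ on $\mathbf R$ are drawn independently from the Dirichlet process $D(\alpha)$ of Ferguson (1973). From $P_i$ we observe a sample $X_{i1},\dots,X_{ik_i}$. The sizes $k_i\ge1$ are nonrandom and not all equal to one. We call the sequence $\{k_i\}$ the *design*. Write $M=\alpha(\mathbf R)$, let $F_0$ be the distribution function of the base measure $\alpha/M$, and let $Y$ have law $F_0$. Throughout, $F_0$ is nondegenerate.

The distribution function $F_{n+1}$ of $P_{n+1}$ is to be estimated with loss $\int(F_{n+1}-\hat F)^2d\mu$, where $\mu$ is a finite measure. We call the loss *nontrivial* if

$$\omega=\int F_0(1-F_0)\,d\mu>0 .$$

Let $\hat F_i$ be the empirical distribution function of the $i$-th sample. The Bayes rule is

$$\tilde F_{n+1}=(1-\lambda_{n+1})F_0+\lambda_{n+1}\hat F_{n+1},\qquad \lambda_{n+1}=\frac{k_{n+1}}{k_{n+1}+M}. \tag{1.1}$$

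**Definition 1.1.** The *regret* of an estimate of $F_{n+1}$ is its Bayes risk minus that of $\tilde F_{n+1}$. A procedure is *asymptotically optimal (a.o.) at* $\alpha$ if its regret under $D(\alpha)$ tends to 0.

Let $Z_i$ be the mean of the $i$-th sample, and put $K_n=\sum_{i\le n}k_i$ and $m_n=(n^{-1}\sum_{i\le n}k_i^{-1})^{-1}$. The grand mean is $G_n=\sum_i g_iZ_i$, where either $g_i=1/n$ or $g_i=k_i/K_n$. All our results hold for both choices. Put

$$W_n=\frac{\sum_{i\le n}\sum_j(X_{ij}-Z_i)^2}{K_n-n},\qquad B_n=\frac{\sum_{i\le n}(Z_i-G_n)^2}{n-1}. \tag{1.2}$$

The F-ratio is $\Phi_n=m_nB_n/W_n$, and $M$ is estimated by

$$\hat M_n=\begin{cases}\dfrac{W_n}{B_n-W_n/m_n},&\text{if } m_nB_n>W_n,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{1.3}$$

The empirical Bayes procedure is

$$H_{n+1}=(1-\hat\lambda_{n+1})\hat F_{0n}+\hat\lambda_{n+1}\hat F_{n+1},\qquad \hat F_{0n}=\frac1n\sum_{i\le n}\hat F_i,\qquad \hat\lambda_{n+1}=\frac{k_{n+1}}{k_{n+1}+\hat M_n}. \tag{1.4}$$

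Korwar and Hollander (1976) treated this problem with $M$ known, and Zehnwirth (1981) introduced the F-ratio estimate for equal sample sizes. Jung (1993) proposed (1.3) and (1.4). He proved consistency and asymptotic optimality when $2\le k_i\le K$ and $EY^4<\infty$. Related estimates for unequal sizes, also under moment conditions, appear in Ghosh and Lahiri (1987). The loss, however, is bounded, and the decision problem involves neither moments nor a bound on the sizes. We therefore ask for which base measures and which designs the method works.

The closest results without moment conditions concern self-normalized sums of i.i.d. variables; see Breiman (1965), O'Brien (1980), Giné, Götze and Mason (1997), Mason and Zinn (2005) and Kevei and Mason (2012). They suggest a role for the domain of attraction of the normal law, but they do not cover (1.3). Here the law of a sample depends on its size, and $B_n$ and $W_n$ are dependent quadratic forms which weight the samples differently.

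Section 2 relates asymptotic optimality to consistency. Section 3 gives the necessary and sufficient condition for consistency (Theorem 3.6). The main step shows that outside the domain of attraction of the normal law, no design and no nonrandom rescaling can make the F-ratio converge to one. Section 4 describes the estimate in two cases where it can fail.

## 2. Asymptotic optimality of $\{H_{n+1}\}$

Put

$$\kappa=\frac M{M+1},\qquad \rho_k=\frac{k+M}{k(M+1)},\qquad c_n=\frac1M+\frac1{m_n}.$$

Then $1/(M+1)<\rho_k\le1$ and $n^{-1}\sum_{i\le n}\rho_{k_i}=\kappa c_n$. If $E\phi(Y)^2<\infty$, then $\phi(X_{i1})$ and $\phi(X_{i2})$ have covariance $\operatorname{Var}\phi(Y)/(M+1)$. Hence the mean $\bar\phi_i$ and the sample variance $S_i^2(\phi)$ of the transformed sample satisfy

$$\operatorname{Var}\bar\phi_i=\rho_{k_i}\operatorname{Var}\phi(Y),\qquad ES_i^2(\phi)=\kappa\operatorname{Var}\phi(Y)\quad(k_i\ge2). \tag{2.1}$$

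**Lemma 2.1.** The regret of $H_{n+1}$ is

$$\omega\,\rho_{k_{n+1}}E(\hat\lambda_{n+1}-\lambda_{n+1})^2+O(1/n). \tag{2.2}$$

**Proof.** The regret equals $\int E(H_{n+1}-\tilde F_{n+1})^2d\mu$. As in Jung (1993), write

$$H_{n+1}-\tilde F_{n+1}=(1-\hat\lambda_{n+1})(\hat F_{0n}-F_0)+(\hat\lambda_{n+1}-\lambda_{n+1})(\hat F_{n+1}-F_0).$$

The two terms are orthogonal, because $\hat F_{n+1}-F_0$ is centered and independent of the past. The first has second moment at most $1/n$, and (2.1) evaluates the second.

**Theorem 2.2.** If $\hat M_n\overset{Pr}\to M$, then $\{H_{n+1}\}$ is a.o. at $\alpha$. Conversely, if the loss is nontrivial and $\{H_{n+1}\}$ is a.o. at $\alpha$, then $\hat M_n\overset{Pr}\to M$ along every sequence of indices $n$ on which $k_{n+1}$ is bounded.

**Proof.** The first assertion, which is Jung's, follows from (2.2) and $|\hat\lambda_{n+1}-\lambda_{n+1}|\le\min(1,|\hat M_n-M|)$. For the second, (2.2) gives $\hat\lambda_{n+1}-\lambda_{n+1}\overset{Pr}\to0$. Only finitely many maps $x\mapsto k/(k+x)$ are involved, and each has a continuous inverse.

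## 3. The consistency of the estimate of $\alpha(\mathbf R)$

Since $1/M<c_n\le1+1/M$, it follows from (1.3) that

$$\hat M_n\overset{Pr}\to M\quad\text{if and only if}\quad c_nW_n/B_n\overset{Pr}\to1. \tag{3.1}$$

The statistics (1.2) are translation invariant, so we assume $EY=0$ whenever $E|Y|<\infty$. Put

$$V(x)=E[Y^2;\,Y^2\le x],\qquad L(x)=E\min(Y^2,x)=V(x)+xP(Y^2>x).$$

We write $F_0\in\mathrm{DAN}$ if $F_0$ is in the domain of attraction of the normal law. This holds if and only if $V$ is slowly varying, and also if and only if $xP(Y^2>x)=o(L(x))$. In that case $E|Y|<\infty$ and, as $x\to\infty$,

$$L(x)\sim V(x),\qquad E[|Y|;\,Y^2>x]=o\big(L(x)/\sqrt x\big),\qquad E[Y^4;\,Y^2\le x]=o\big(xL(x)\big). \tag{3.2}$$

See Feller (1971, XVII.5) and Csörgő, Szyszkowicz and Wang (2003, Lemma 1).

The function $L$ is concave and nondecreasing, and $L(x)/x$ decreases to 0. For large $n$ there is thus a unique $a_n>0$ with $a_n=L(na_n)$. Moreover $na_n\to\infty$ and $a_n\to EY^2\in(0,\infty]$. Define

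$$w_{ni}=\frac{k_i-1}{K_n-n},\qquad e_n=\frac1{a_n}\sum_{i\le n}w_{ni}\,L\!\left(\frac{a_n}{w_{ni}}\right), \tag{3.3}$$

where terms with $w_{ni}=0$ are omitted. Jensen's inequality gives $e_n\le1$, with equality for equal sample sizes. We shall use three conditions:

- **(A)** $F_0\in\mathrm{DAN}$;
- **(B)** $\max_{i\le n}w_{ni}\to0$;
- **(C)** $e_n\to1$.

Condition (B) is familiar from the weak law for weighted averages of Jamison, Orey and Pruitt (1965).

A sample of size $k$ can be generated as follows, whether or not $\alpha$ has atoms (Blackwell and MacQueen (1973), Antoniak (1974)). Partition $\{1,\dots,k\}$ into *blocks* $I$, with probability proportional to $\prod_I M(|I|-1)!$. Give the blocks independent *labels* $Y_I$ with law $F_0$, and let each observation be the label of its block. We call $p_I=|I|/k$ the *share* of $I$. Let $\nu_k(E)$ be the expected number of blocks with share in $E$.

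The product form gives the following *deletion property*. Given that $I$ is a block, $Y_I$ is independent of the other blocks and labels. These are distributed as in a sample of size $k-|I|$, that is, as a sample of size $k$ with its last $|I|$ observations deleted.

Below, $c$ and $C$ denote positive constants which may change from line to line.

**Lemma 3.1.** The following hold with constants depending only on $M$ and $\tau$.

(a) For $u,\tau>0$, $\int_{(0,u]}p^\tau\,\nu_k(dp)\le C\min(u,1)^\tau$.

(b) $\nu_k([3/4,1])\ge c$. Further, let $0\le\theta\le1$, with $\theta=0$ if $k=1$, and call $p$ *separated from* $\theta$ if $|p-\theta|\ge p/6$. Then the separated shares $p\ge1/3$ have $\nu_k$-measure at least $c$, and the shares that are not separated have $\nu_k$-measure at most $C$.

(c) If $f(p,u)\ge0$ is nondecreasing in $p$ and $f_I=f(p_I,Y_I)$, then

$$E\Big(\sum_I f_I\Big)^2\le E\sum_I f_I^2+\Big(E\sum_I f_I\Big)^2 .$$

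**Proof.** From the law of the partition,

$$\nu_k(\{j/k\})=\frac Mj\prod_{s=k-j+1}^k\Big(1+\frac{M-1}s\Big)^{-1}. \tag{3.4}$$

The logarithm of the factor with index $s$ is at most $C/s$ in absolute value. So (3.4) lies between $c/j$ and $C/j$ when $j\le7k/8$. At most one block is larger than this, and (a) follows.

The same bounds, with the positivity of (3.4) for small $k$, give $\nu_k([3/4,1])\ge c$ for all $k$ and $\nu_k([1/3,1/2])\ge c$ for $k\ge2$. All of $[3/4,1]$ is separated from $\theta$ if $\theta\le5/8$, and all of $[1/3,1/2]$ is separated if $\theta>5/8$. The shares that are not separated lie in $(6\theta/7,6\theta/5)$, which has bounded measure by (a). This proves (b).

Deleting observations only shrinks or removes blocks. By the deletion property, given a block $I$ and its label, the sum of $f$ over the other blocks therefore has expectation at most $E\sum_{I'}f_{I'}$. This proves (c).

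**Lemma 3.2.** Assume (A). Then

$$\frac1{na_n}\sum_{i\le n}Z_i^2=\kappa c_n+o_p(1). \tag{3.5}$$

If in addition $EY^2=\infty$ or (B) holds, then

$$B_n/a_n=\kappa c_n+o_p(1),\qquad W_n/a_n=\kappa e_n+o_p(1). \tag{3.6}$$

**Proof.** Take $v_i=1/n$ for (3.5), and $v_i=w_{ni}$ for $W_n$. Omit samples with $v_i=0$, and put $x_i=a_n/v_i$. Under the respective assumptions $\min_i x_i\to\infty$. The sum $\sum_iL(x_i)/x_i$ equals 1 in the first case and $e_n\le1$ in the second.

Write $X_{ij}=X'_{ij}+X''_{ij}$ with $X'_{ij}=X_{ij}1\{X_{ij}^2\le x_i\}$. Let $Q_i'$ and $Q_i''$ be the averages over $j$ of $X_{ij}'^2$ and $X_{ij}''^2$. Subadditivity of the square root over samples and blocks, Lemma 3.1(a) and (3.2) give

$$E\Big(\sum_i\frac{Q_i''}{x_i}\Big)^{1/2}\le C\sum_i\frac{E[|Y|;\,Y^2>x_i]}{\sqrt{x_i}}=o\Big(\sum_i\frac{L(x_i)}{x_i}\Big)=o(1).$$

The squared mean and the sample variance of a sample are each at most twice its mean square. Also, $(\sum Z_i^2)^{1/2}$ and $W_n^{1/2}$ are seminorms in the data. So it suffices to treat the truncated data $X'_{ij}$.

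For these data, (2.1), (3.2) and $EY=0$ show that $(na_n)^{-1}\sum Z_i^2$ has expectation $\kappa c_n+o(1)$ and that $W_n/a_n$ has expectation $\kappa e_n+o(1)$. In each case the variance is at most

$$4\sum_i\frac{E(Q_i')^2}{x_i^2}\le4\sum_i\frac{E[Y^4;\,Y^2\le x_i]}{x_i^2}=o(1).$$

It remains to treat $B_n$. With $\bar Z=n^{-1}\sum Z_i$,

$$(n-1)B_n=\sum_{i\le n}Z_i^2-2nG_n\bar Z+nG_n^2. \tag{3.7}$$

If $EY^2=\infty$, then $a_n\to\infty$, while $G_n$ and $\bar Z$ are bounded in $L_1$. If $EY^2<\infty$ and (B) holds, both tend to 0 in $L_2$, since $g_i\le w_{ni}+1/n$. Thus (3.5) gives the assertion for $B_n$.

**Lemma 3.3.** If $EY^2<\infty$ and $\hat M_n\overset{Pr}\to M$, then (B) holds.

**Proof.** Both $G_n$ and $W_n$ are bounded in $L_1$, and $\bar Z\overset{Pr}\to0$. By (3.1), (3.5) and (3.7),

$$G_n^2-c_nW_n+\kappa c_nEY^2\overset{Pr}\to0. \tag{3.8}$$

Suppose (B) fails. Choose a subsequence and indices $i=i(n)$ along which $w_{ni}\to w>0$, $g_i\to g$ and $c_n\to c_*>0$, and along which $k_i$ is a constant $k\ge2$ or tends to infinity. The mean and the sample variance of sample $i$ then converge in law to a pair $(Z,S^2)$. When $k_i\to\infty$, this pair is the mean and the variance of $P_1$.

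By tightness we may also assume that the contributions of the other samples to $(G_n,W_n)$ converge in law. They are independent of sample $i$. So (3.8) and Fubini's theorem give a number $b$ such that $(gZ+b)^2-c_*wS^2$ is a.s. constant. It is then constant on the support of $(Z,S^2)$.

Take $s\ne t$ in the support of $F_0$. The support of $(Z,S^2)$ contains the points

$$\big(s+p(t-s),\ d\,p(1-p)(t-s)^2\big)$$

for at least three values of $p$. For constant $k$, take $d=k/(k-1)$ and $p=0,1/k,1$. In the other case $d=1$ and every $p\in[0,1]$ occurs. Indeed, in the representation of Sethuraman (1994) the first two atoms can lie near $t$ and $s$, with masses near $p$ and $1-p$.

At these points our function is a quadratic in $p$ with leading coefficient $(g^2+c_*wd)(t-s)^2>0$. It cannot take the same value three times, which is a contradiction.

The next lemma is the main step. Outside DAN, changing the label of one block changes $B_n-r_nW_n$ by an amount comparable with $B_n$. The work lies in showing this uniformly over designs.

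**Lemma 3.4.** Let $n_1<n_2<\cdots$ have bounded ratios $n_{s+1}/n_s$. Suppose that $r_nW_n/B_n\overset{Pr}\to1$ along this sequence, for some constants $r_n>0$. Then (A) holds.

**Proof.** We may assume $EY^2=\infty$.

*Step 1. Choice of a level.* Put $h_i^2=(1-g_i)^2+(n-1)g_i^2$. For $n\ge2$,

$$h_i^2\ge\tfrac12\max(1,ng_i^2),\qquad \sum_{i\le n}h_i^2\le2n. \tag{3.9}$$

The *height* of a block $I$ of sample $i$ is $h_ip_I|Y_I|$. Let $\Lambda_n(y)$ be the expected number of blocks of height greater than $y$ in the first $n$ samples, and put $y_n=\inf\{y>0:\Lambda_n(y)\le1/8\}$. Lemma 3.1(b) gives $\Lambda_n(y)\ge cnP(|Y|>2y)$. Since $Y$ is unbounded, $y_n\to\infty$, and

$$\Lambda_n(y_n)\le\tfrac18<\Lambda_n(y_n/2),\qquad P(|Y|>2y_n)\le C/n. \tag{3.10}$$

Suppose first that $nL(y_n^2)/y_n^2\to\infty$ along $\{n_s\}$. For large $y$, let $s$ be the last index with $2y_{n_s}\le y$, and put $n=n_{s+1}$. Then $P(|Y|>y)\le C/n$ and $L(y^2)/y^2\ge L(y_n^2)/(4y_n^2)$. Hence $y^2P(|Y|>y)=o(L(y^2))$, which is (A).

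It remains to rule out that, along a subsequence of $\{n_s\}$,

$$nL(y^2)\le Cy^2,\qquad y=y_n. \tag{3.11}$$

We work along such a subsequence. Since $L(y^2)\to\infty$, we have $y/\sqrt n\to\infty$. For each fixed $t$,

$$E\min(|Y|,y)\le t+\{P(|Y|>t)L(y^2)\}^{1/2}.$$

Therefore $E\min(|Y|,y)=o(y/\sqrt n)$.

*Step 2. Typical data.* Let $A_i=k_i^{-1}\sum_j|X_{ij}|$, and let $\Omega$ be the event that no block has height greater than $y$. Then $P(\Omega)\ge7/8$, and on $\Omega$ every block has $p_I|Y_I|\le2y$. By Lemma 3.1(a), uniformly in $i$,

$$E[A_i;\Omega]\le C\,E\min(|Y|,y)=o(y/\sqrt n).$$

Let $\eta_i$ be the contribution of sample $i$ to $\Lambda_n(y)$. Lemma 3.1(a) and (c), with $f(p,u)=\min(p|u|,2y)$, give $E[A_i^2;\Omega]\le C\{L(y^2)+y^2\eta_i\}$. So $E[\sum_iA_i^2;\Omega]\le Cy^2$ by (3.11).

By Markov's inequality there are $\varepsilon_n\to0$ and a constant $C_1$ such that, for each $i$, the inequalities

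$$A_i+\sum_{j\le n}\Big(g_j+\frac1n\Big)A_j\le\frac{\varepsilon_ny}{\sqrt n},\qquad\sum_{j\le n}A_j^2\le C_1y^2 \tag{3.12}$$

hold together with probability at least $3/4$.

For a block $I$ of sample $i$, let $X(u)$ denote the data with the label of $I$ replaced by $u$. The left sides of (3.12) increase with $A_i$. By the deletion property, given that $I$ is a block, $X(0)$ satisfies (3.12) with probability at least $3/4$.

*Step 3. The effect of one label.* Suppose that $X(0)$ satisfies (3.12), and write $p=p_I$. A superscript 0 marks statistics computed from $X(0)$. For the data $X(u)$, the value of $(n-1)B_n$ is

$$b(u)=b(0)+2\ell pu+h_i^2p^2u^2,\qquad \ell=Z_i^0-G_n^0-ng_i(\bar Z^0-G_n^0).$$

By (3.9) and (3.12), $|\ell|\le3h_i\varepsilon_ny$ and $b(0)\le Cy^2$. Since $b^{1/2}$ is a seminorm in the data,

$$b(u)\le Cy^2+2h_i^2p^2u^2. \tag{3.13}$$

Define

$$\gamma_i=\frac{(n-1)r_nk_i}{K_n-n}\quad\text{if }k_i\ge2,\qquad\gamma_i=0\quad\text{if }k_i=1. \tag{3.14}$$

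Up to a term free of $u$, the value of $(n-1)r_nW_n$ is $\gamma_i\{p(1-p)u^2-2puZ_i^0\}$. So the value $Q(u)$ of $(n-1)(B_n-r_nW_n)$ satisfies

$$Q(u)-Q(u')=(h_i^2+\gamma_i)\,p\,(u-u')\,\{(p-\theta_i)(u+u')+2R\}, \tag{3.15}$$

where

$$\theta_i=\frac{\gamma_i}{h_i^2+\gamma_i},\qquad R=\frac{\ell+\gamma_iZ_i^0}{h_i^2+\gamma_i}.$$

Here $R$ is a convex combination of $\ell/h_i^2$ and $Z_i^0$. Thus $|R|\le3\varepsilon_ny/h_i$, whatever the value of $r_n$.

Let $Y^*$ have law $F_0$ and be independent of all partitions and labels. Call the block $I$ *decisive* if

1. $p$ is separated from $\theta_i$, and $z=h_ip|Y^*|>y/6$;
2. $h_i|Y_I|\le y/12$;
3. $X(0)$ satisfies (3.12).

For a decisive block $|Y_I|\le|Y^*|/2$. So for large $n$, (3.15) gives

$$|Q(Y^*)-Q(Y_I)|\ge\frac z2\Big(\frac z{12}-6\varepsilon_ny\Big)\ge\frac{z^2}{25}.$$

By (3.13), both $b(Y^*)$ and $b(Y_I)$ are at most $C_2z^2$ for a constant $C_2$. Hence either the original data or $X(Y^*)$ lies in

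$$\mathcal B_n=\{\,|B_n-r_nW_n|\ge B_n/(50C_2)\,\}.$$

By hypothesis $P(\mathcal B_n)\to0$.

*Step 4. Counting decisive blocks.* Let $\Lambda'$ be the expected number of blocks with separated share and height greater than $y/6$. By Lemma 3.1(b),

$$\Lambda'\ge c\sum_iP(h_i|Y|>y/2),\qquad\Lambda_n(y/2)\le\Lambda'+C\sum_iP(h_i|Y|>y/2).$$

Together with (3.10), these give $\Lambda'\ge c$. Given that $I$ is a block, conditions 1–3 are independent. Condition 2 has probability tending to one uniformly, because $y/h_i\ge y/\sqrt{2n}\to\infty$. So for large $n$ the expected number of decisive blocks is at least $\Lambda'/2\ge c$.

For an upper bound, let $J$ count all blocks of height greater than $y/6$. By Lemma 3.1(a), $\nu_k((u/6,u])\le C$ for all $u$. With (3.9) and (3.11) this gives

$$EJ\le\frac18+C\sum_iP(h_i|Y|>y/6)\le\frac18+\frac{C\,L(y^2)}{y^2}\sum_ih_i^2\le C.$$

By Lemma 3.1(c) and the independence of the samples, $EJ^2\le EJ+(EJ)^2\le C$.

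Let $\Pi$ denote the collection of partitions. Given $\Pi$, for each block the pair $(Y^*,X(Y^*))$ has the same law as $(Y_I,X(Y_I))$. By Step 3, the expected number of decisive blocks is therefore at most

$$E\big[E(J\mid\Pi)\,1_{\mathcal B_n}\big]+E\big[J\,1_{\mathcal B_n}\big]\le2\{EJ^2\,P(\mathcal B_n)\}^{1/2}\to0.$$

This contradicts the lower bound, so (3.11) is impossible.

**Lemma 3.5.** Assume (A), and let $\varepsilon>0$. Suppose that along a subsequence there are sets of samples with total weight $\sum w_{ni}\ge\varepsilon$ on which $L(a_n/w_{ni})\le(1/2+o(1))a_n$ uniformly. Then (C) fails.

**Proof.** Let the remaining samples have total weight $v\le1-\varepsilon$. By Jensen's inequality they contribute at most $vL(na_n/v)/a_n$ to $e_n$, read as 0 if $v=0$. This function of $v$ is nondecreasing and tends to $v$ by slow variation, so it converges uniformly on $[0,1]$. Thus $e_n\le v+(1-v)/2+o(1)\le1-\varepsilon/2+o(1)$ along the subsequence.

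**Theorem 3.6.** For every nondegenerate $F_0$ and every design, $\hat M_n\overset{Pr}\to\alpha(\mathbf R)$ if and only if (A), (B) and (C) hold.

**Proof.** Sufficiency follows from (3.1) and (3.6).

Suppose that $\hat M_n$ is consistent. Lemma 3.4 with $r_n=c_n$ gives (A). If $EY^2<\infty$, Lemma 3.3 gives (B). So (3.6) holds whether or not the variance is finite, and (3.1) gives (C).

Finally let $EY^2=\infty$, so that $a_n\to\infty$. A sample with $w_{ni}\ge\varepsilon$ has $L(a_n/w_{ni})\le L(a_n/\varepsilon)=o(a_n)$. By Lemma 3.5, (C) therefore implies (B).

The theorem identifies the base measures, and the designs, for which (C) imposes no further restriction.

**Corollary 3.7.** (a) A nondegenerate $F_0$ gives consistency under every design satisfying (B) if and only if $EY^2<\infty$.

(b) A design gives consistency for every nondegenerate $F_0\in\mathrm{DAN}$ if and only if

$$\lim_{t\to\infty}\ \limsup_n\ \sum_{i\le n}w_{ni}\,1\{nw_{ni}>t\}=0. \tag{3.16}$$

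**Proof.** (a) If $EY^2<\infty$ and (B) holds, then $a_n$ and $L(a_n/w_{ni})$ tend to $EY^2$, uniformly in $i$. So (C) holds.

Let $EY^2=\infty$. We may assume (A). Choose $n_s\ge n_{s-1}+2s$ so large that $L(2sa_{n_s})\le a_{n_s}/2$. Writing $N_n=K_n-n$, define the design recursively by

$$k_i=1+\lceil N_{n_s-s}/s\rceil\quad\text{for }n_s-s<i\le n_s,$$

and $k_i=2$ otherwise. Then $N_n\to\infty$ and $(k_n-1)/N_n\to0$, which gives (B). At $n=n_s$ each of the last $s$ samples has weight at least $1/(2s)$. By Lemma 3.5, (C) fails.

(b) Let $u_n(t)$ be the sum in (3.16). Then

$$\max_iw_{ni}\le\frac tn+u_n(t),\qquad e_n\ge(1-u_n(t))\,\frac{L(na_n/t)}{L(na_n)}.$$

So (3.16) and (A) imply (B) and (C).

If (3.16) fails, there are $\varepsilon>0$ and indices $n_s$, $s\ge2$, growing as fast as we please, with $u_{n_s}(s)\ge\varepsilon$. Put $x_s=2^{s+1}n_s$. Let $Y$ be symmetric, let $Y^2$ have density $2^s/(x^2\log s)$ on $[x_s/s,x_s]$, and put the remaining mass at 0. For rapidly growing $n_s$, these intervals are separated by factors greater than 2 and have total mass less than one.

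The $s$-th interval adds $2^s$ to $V$, and any part of it within a range $[x,2x]$ adds at most $2^s\log2/\log s$. So $V$ is slowly varying, $L(x_s)\sim2^{s+1}$ and $L(x_s/s)\sim2^s$. Thus $L(x_s)/x_s\sim1/n_s$, which gives $n_sa_{n_s}\sim x_s$. Hence $L(n_sa_{n_s}/s)\sim a_{n_s}/2$, and (C) fails by Lemma 3.5.

**Corollary 3.8.** Let the loss be nontrivial. Suppose that $2\le k_i\le K$ for all $i$ or, more generally, that $K_n/n$ is bounded and (3.16) holds. Then the following are equivalent:

1. $\{H_{n+1}\}$ is a.o. at $\alpha$;
2. $\hat M_n$ is consistent;
3. $F_0\in\mathrm{DAN}$.

**Proof.** Corollary 3.7(b) and Theorem 2.2 give $3\Rightarrow2\Rightarrow1$. Assume 1. For each $s$ there is $n_s\in[2^s,2^{s+1})$ with $k_{n_s+1}\le2\sup_nK_n/n$. By Theorem 2.2, $\hat M_n$ is consistent along $\{n_s\}$. Lemma 3.4 now gives 3.

We do not characterize asymptotic optimality for the remaining designs.

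The conditions on the tails can be removed by computing $\hat M_n$ from $\arctan X_{ij}$. The transformed data follow a Dirichlet model with the same $M$ and a bounded nondegenerate base measure. By Theorem 3.6 and Corollary 3.7(a), the resulting estimate is consistent exactly when (B) holds.

## 4. The limit of the estimate in case of infinite variance

Within DAN, infinite variance makes the estimate asymptotically nonrandom under every design, and any asymptotic error is downward. Let

$$\mathcal E_n=-\sum_{i\le n}w_{ni}\log w_{ni}$$

be the entropy of the weights. The entropy of a weight vector appears for the same reason in the weak law of Csörgő and Simons (2005) for pooled St. Petersburg games.

**Theorem 4.1.** Let $F_0\in\mathrm{DAN}$ and $EY^2=\infty$. For every design,

$$\hat M_n=\frac{e_nM}{1+(1-e_n)M/m_n}+o_p(1). \tag{4.1}$$

If $P(|Y|>y)\sim by^{-2}$ for some $b>0$, then $e_n=\mathcal E_n/\log n+o(1)$. In that case $\hat M_n$ is consistent if and only if $\mathcal E_n\sim\log n$.

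**Proof.** By (3.6), $W_n/B_n=e_n/c_n+o_p(1)$. Since $1-e_n/(c_nm_n)\ge1/(M+1)$, the first case of (1.3) applies with probability tending to one, and it gives (4.1).

Under the tail assumption $L(x)\sim b\log x$ and $a_n\sim b\log n$. Uniformly in $i$,

$$L(a_n/w_{ni})=(b+o(1))(\log a_n-\log w_{ni}).$$

Substituting in (3.3) and using $\mathcal E_n\le\log n$ gives the formula for $e_n$. The last assertion follows from (4.1).

**Example 4.2.** Let $k_i-1$ be the largest power of 2 dividing $i$. The samples with $i\le n$ and $k_i-1=2^v$ contribute $n/2+O(2^v)$ to $K_n-n$, for $0\le v\le\log_2n$. Hence $K_n-n\sim\frac12n\log_2n$, condition (B) holds, and $\mathcal E_n\sim\frac12\log n$. Also $m_n\to m$, where $1/m=\sum_{v\ge0}2^{-v-1}/(1+2^v)$.

This design gives consistency for every nondegenerate base measure with finite variance. Student's law with two degrees of freedom gives consistency under every design with $2\le k_i\le K$. When that law and this design are combined, however,

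$$\hat M_n\overset{Pr}\to\frac{Mm}{2m+M}<\frac M2 .$$

Every second sample has size two. So by Theorem 2.2, $\{H_{n+1}\}$ is not a.o. for any nontrivial loss.

For heavier tails the estimate can remain random. The next result is an analogue of the generalized arcsine law of Breiman (1965), and it needs no regularity of the design. Let $0<\beta<1$, and let $\xi,\xi'$ be independent positive stable variables with Laplace transform $\exp(-s^\beta)$. The variable $(\xi'/\xi)^\beta$ has density

$$\frac{\sin\pi\beta}{\pi\beta\,(1+2t\cos\pi\beta+t^2)},\qquad t>0;$$

see Lamperti (1958) and James (2010). Hence, for $s,t\ge0$ not both zero,

$$P(t\xi^\beta>s\xi'^\beta)=\frac1{\pi\beta}\arg\big(s+te^{\mathrm i\pi\beta}\big). \tag{4.2}$$

**Theorem 4.3.** Let $P(Y^2>x)$ be regularly varying with index $-\beta$, where $0<\beta<1$. Take any design and any bounded sequence $r_n>0$. With $\gamma_i$ as in (3.14) and $\nu_k$ as in (3.4), put

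$$T_n^\pm=\frac1n\sum_{i\le n}\int\big\{p^2-\gamma_ip(1-p)\big\}_\pm^\beta\,\nu_{k_i}(dp),$$

where the subscripts denote positive and negative parts. Then

$$P(B_n>r_nW_n)=\frac1{\pi\beta}\arg\big(T_n^-+T_n^+e^{\mathrm i\pi\beta}\big)+o(1). \tag{4.3}$$

For $r_n=1/m_n+1/x$, the event in (4.3) is $\{m_nB_n>W_n,\ \hat M_n<x\}$. For $r_n=1/m_n$, it is the first case of (1.3).

**Proof.** Choose $x_n$ with $nP(Y^2>x_n)\to1$, so that $x_n=n^{1/\beta+o(1)}$. Fix $\tau$ with $2\beta/(1+\beta)<\tau<\min(1,2\beta)$. Then $E|Y|^\tau<\infty$ and $1/\tau<2/\tau-1<1/\beta$. Also $\sum_i(1+\gamma_i)\le Cn$.

For a block $I$ of sample $i$, put $q_I=p_I^2-\gamma_ip_I(1-p_I)$. By (3.7),

$$(n-1)(B_n-r_nW_n)=\sum_Iq_IY_I^2+\sum_i(1+\gamma_i)\sum_{I\ne I'}p_Ip_{I'}Y_IY_{I'}+n(G_n^2-2G_n\bar Z),$$

where the inner sum runs over blocks of sample $i$. By Lemma 3.1(a) and (c), the second term has absolute $\tau$-th moment $O(n)$. The absolute $\tau$-th moments of $G_n$ and $\bar Z$ are $O(n^{1-\tau})$. So the last two terms are $O_p(n^{2/\tau-1})=o_p(x_n)$.

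Let $\psi(s)=-\log Ee^{-sY^2}$. Karamata's Tauberian theorem gives $\psi(s)\sim\Gamma(1-\beta)P(Y^2>1/s)$ as $s\to0$. Consequently there are $\varepsilon_n\to0$ with

$$\big|n\psi(t/x_n)-\Gamma(1-\beta)t^\beta\big|\le\varepsilon_n(t^{\beta/2}+t)\qquad\text{for all }t>0. \tag{4.4}$$

Here we use locally uniform convergence, Potter's bound $n\psi(t/x_n)\le Ct^{3\beta/4}$ for $t\le1$, and the monotonicity of $\psi(s)/s$ for large $t$. See Bingham, Goldie and Teugels (1987, Theorem 1.5.6 and Corollary 8.1.7).

Since $|q_I|\le(1+\gamma_i)p_I$, Lemma 3.1 gives

$$\frac1nE\sum_I\big(|q_I|^{\beta/2}+|q_I|\big)\le C,\qquad\operatorname{Var}\Big(\frac1n\sum_I(q_I)_\pm^\beta\Big)\le\frac{C(n+n^{2\beta})}{n^2}\to0.$$

Put $U^\pm=x_n^{-1}\sum_I(q_I)_\pm Y_I^2$. These bounds and (4.4) show that, for $s,t\ge0$,

$$-\log E\big[e^{-sU^+-tU^-}\mid\Pi\big]=\Gamma(1-\beta)\big(T_n^+s^\beta+T_n^-t^\beta\big)+o_p(1).$$

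The numbers $T_n^\pm$ are bounded. Lemma 3.1(b) with $\theta=\gamma_i/(1+\gamma_i)$ gives $T_n^++T_n^-\ge c$. Along any subsequence on which $T_n^\pm\to T^\pm$, the difference $U^+-U^-$ therefore converges in law to a positive multiple of $(T^+)^{1/\beta}\xi-(T^-)^{1/\beta}\xi'$. This limit has no atom at 0, so (4.2) gives (4.3).

**Example 4.4.** Under the tail assumption of Theorem 4.3, let $k_i=2$ for all $i$. Then $\nu_2(\{1\})=1/(M+1)$ and $\nu_2(\{1/2\})=2M/(M+1)$. With $r_n=1/2+1/x$ we get $T_n^-/T_n^+\to2M(2x)^{-\beta}$. Hence

$$\hat M_n\ \overset{d}\to\ \tfrac12(2M)^{1/\beta}\,\xi'/\xi .$$

For a Cauchy base measure $\beta=1/2$, and the limit is $2M^2\zeta^2$ with $\zeta$ standard Cauchy.

If also $M=1$, then $1-\hat\lambda_{n+1}$ converges in law to $\zeta^2/(1+\zeta^2)$. This is the arcsine law, with mean $1/2$ and variance $1/8$, whereas $1-\lambda_{n+1}=1/3$. By Lemma 2.1 the regret of $H_{n+1}$ tends to $\frac{11}{72}\omega\rho_2$. The regret of $\hat F_{n+1}$ is $\frac19\omega\rho_2$. For a nontrivial loss, the empirical Bayes procedure thus has, in the limit, $11/8$ times the regret of the rule that ignores the past.
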